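\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\Ind}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Simpler Proof of the Persist-3 Detection Guarantee:\\ An Extremal Distribution Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Persist-3 \citep{qian2026} monitors a stream of jailbreak prompts for attack sources that were absent from calibration. Its main theorem states that a source separated from all known ones is missed with probability exponentially small in the window length. The original proof rests on Hoeffding's inequality, which carries all of the analytic difficulty. This paper proves the theorem from first principles, with the same constants. We take the distribution for which the claimed bound is closest to failing, and show that if the bound did fail, a slight linear reweighting would make it fail by more. The argument consists of one first derivative and the fact that a variable in $[0,1]$ has variance at most $1/4$. It needs no moment generating function, relative entropy, second-order expansion, or optimized parameter. The same reweighting proves the false-alarm theorem for Persist-3.
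\end{abstract}

\section{INTRODUCTION}

Defenses for large language models are tuned on attacks that have already been observed, so an operator needs to know when a new kind of attack arrives. \citet{qian2026} address this need with Persist-3. The detector averages conformal evidence against each of $K$ known sources over $W$ prompts. It alarms when all $K$ averages reach a threshold at $L$ successive times.

Their main result is a power guarantee (their Theorem~4.6). Suppose that the evidence against source $k$ lies in $[0,b_k]$ and that its mean exceeds the threshold by $\Delta_k>0$. Then the probability of a miss is at most $L\sum_k\exp(-2W\Delta_k^2/b_k^2)$. The proof applies Hoeffding's inequality \citep{hoeffding1963} to each window and adds the resulting bounds.

However, this citation contains the whole difficulty. When $K=L=1$, the theorem \emph{is} Hoeffding's inequality for the evidence variables, so a self-contained proof has to establish that inequality. The familiar ways of doing so have two costs. First, those that reach the constant $2$ pass through an intermediate quantity, such as a moment generating function or a relative entropy, which needs an estimate of its own. Second, the stability and combinatorial arguments that avoid such an estimate lose a constant factor in the exponent \citep{steinke2017,kuszmaul2025}. We therefore ask:
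\begin{center}
\emph{Can the power guarantee, with its exact constants, be proved by working directly with the probability of a miss?}
\end{center}

The idea is to vary the distribution of the evidence. A conformal $p$-value takes finitely many values, so its possible distributions form a compact simplex. On this simplex, the ratio of the miss probability to the claimed bound has a maximizer. If the maximum exceeded one, shifting a little mass toward smaller values would increase the ratio further, which is impossible.

This paper makes the following contributions:
\begin{itemize}
\item \textbf{Power.} We prove the detection guarantee at full strength by the argument above (Lemma~\ref{lem:window} and Theorem~\ref{thm:power}). No concentration inequality and no result of \citet{qian2026} is used.
\item \textbf{False alarms.} The same computation handles weighted sums, and thus gives their other main-text theorem (Theorem~\ref{thm:null}).
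\item \textbf{Comparison.} We list the steps required by the existing proofs and identify the ones that are removed (Section~\ref{sec:comparison}).
\end{itemize}
The statements are due to \citet{qian2026} and \citet{hoeffding1963}. Our contribution is the proof.

\section{Related Work}
\label{sec:related}

Two lines of work are relevant: proofs of exponential tail bounds, and extremal problems for sums. On the first, the standard proofs use exponential moments \citep{hoeffding1963,boucheron2013}. Other routes use likelihood ratios \citep{chen2013} or the entropy of the law conditioned on the tail event \citep{csiszar1984}, and \citet{mulzer2018} surveys five proofs of the binomial case. On the second, \citet{hoeffding1955} maximize the tail probability of two i.i.d.\ variables with a given mean. \citet{meester2008} derives Lagrange conditions for extremal distributions on $[0,1]$ with any number of summands, and is the closest work in method. These papers fix the mean and try to identify the maximizer. In contrast, we let the mean vary and place the desired bound inside the objective. One direction of perturbation then suffices, and the maximizer never has to be found.

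The individual ingredients are classical. Our reweighting is the first-order part of an exponential tilt. The variance bound is Popoviciu's inequality, which also drives the proof of Lemma~2.2 in \citet{boucheron2013}. For binary variables, our derivative is the covariance formula behind differential inequalities in reliability and percolation \citep[Section~2.5]{grimmett1999}. We are not aware of an earlier proof that combines these ingredients at a maximizer, although so short an argument may have been noticed before.

\section{Method}
\label{sec:method}

This section recalls the detector of \citet{qian2026}: the evidence from one prompt (Section~\ref{sec:pvalues}) and the alarm rule (Section~\ref{sec:rule}).

\subsection{Source-wise conformal $p$-values}
\label{sec:pvalues}

Let $P_1,\dots,P_K$ be the known sources and $X_1,X_2,\dots$ the representations of the incoming prompts. Source $k$ comes with a score function $S_k$ and calibration scores $R_{k,1},\dots,R_{k,n_k}$, where $n_k\ge1$. Set
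\[
p_k(x)=\frac{1+\sum_{i=1}^{n_k}\Ind\{R_{k,i}\ge S_k(x)\}}{n_k+1},\qquad
Z_k(x)=-\log p_k(x),\qquad b_k=\log(n_k+1).
\]
Since $p_k(x)\in\{1/(n_k+1),\dots,1\}$, the evidence $Z_k$ takes finitely many values, all in $[0,b_k]$. We use no other property of the scores.

\subsection{Window-based evidence and persistence}
\label{sec:rule}

Fix integers $W,L\ge1$ and a threshold $\tau$, and write $B=W+L-1$. For $s\ge W$ and $t\ge B$, the window averages and the decision are
\[
C_{k,s}=\frac1W\sum_{r=s-W+1}^{s}Z_k(X_r),\qquad
D_t=\Ind\{C_{k,s}\ge\tau\text{ for all }k\le K\text{ and }t-L<s\le t\}.
\]
Persist-3 is the case $L=3$. The shorter windows used at startup do not enter the theorems below.

\section{Theoretical Results}
\label{sec:theory}

We first bound the failure probability of one window (Section~\ref{sec:window}). We then deduce the power guarantee (Section~\ref{sec:power}) and treat false alarms (Section~\ref{sec:null}). Appendix~\ref{app:proofs} gives all proofs in full.

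\begin{assumption}[Fixed detector and i.i.d.\ segments]
\label{ass:main}
The offline information $\mathcal O$ determines the score functions, the calibration scores, $W$, $L$, and $\tau$. The stream is divided into segments with deterministic endpoints. Given $\mathcal O$, the observations within each segment are i.i.d.\ from the source of that segment.
\end{assumption}

Assumption~\ref{ass:main} is the part of Assumption~4.1 of \citet{qian2026} that we need.

\subsection{Failure of a single window}
\label{sec:window}

\begin{lemma}[One-window bound]
\label{lem:window}
Let $Y_1,\dots,Y_W$ be i.i.d.\ with finitely many values in $[0,1]$, and let $\bar Y$ be their average. For every $u<\E Y_1$,
\[
\Prob\{\bar Y<u\}\le\exp\{-2W(\E Y_1-u)^2\}.
\]
\end{lemma}

Appendix~\ref{app:window} contains the proof. Briefly, suppose that the bound fails, and take the law that maximizes the ratio of the left side to the right side. Let it have mean $m$ and variance $\sigma^2$, and put $\delta=m-u$. Multiply the mass at each value $v$ by $1+\varepsilon(m-v)$. The logarithm of the left side then grows at a rate greater than $W\delta$. The logarithm of the right side grows at rate $4W\delta\sigma^2\le W\delta$. Hence the ratio was not maximal.

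\begin{remark}[Finite support costs nothing]
For general $Y_r\in[0,1]$, apply Lemma~\ref{lem:window} to $\lfloor NY_r\rfloor/N$ with $N$ large. Rounding down enlarges the event and lowers the mean by at most $1/N$. Letting $N\to\infty$ gives the same bound. This step is not needed for Persist-3.
\end{remark}

\subsection{Detection power and nearest-source separation}
\label{sec:power}

For a source $Q$, let $\Delta_k(Q)=\E_Q[Z_k(X)\mid\mathcal O]-\tau$ be its margin against source $k$.

\begin{theorem}[Detection power; Theorem~4.6 of \citealp{qian2026}]
\label{thm:power}
Let Assumption~\ref{ass:main} hold, and let $[\nu,\nu_{\rm next})$ be a segment whose source $Q$ satisfies $\Delta_k(Q)>0$ for all $k$. Then, for each deterministic $t$ with $\nu+B-1\le t<\nu_{\rm next}$,
\begin{equation}
\Prob_Q\{D_t=1\mid\mathcal O\}\ge1-L\sum_{k=1}^K\exp\left(-\frac{2W\Delta_k^2(Q)}{b_k^2}\right).
\label{eq:power}
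\end{equation}
\end{theorem}

Appendix~\ref{app:power} contains the proof. Briefly, a miss means that one of $KL$ averages is below $\tau$, and Lemma~\ref{lem:window} applies to each of them. This reduction is the one used by \citet{qian2026}. Their Corollary~4.7 follows at once.

\begin{corollary}[Nearest-source separation]
\label{cor:nearest}
In the setting of Theorem~\ref{thm:power}, put $\Delta_*=\min_k\Delta_k(Q)$ and $b_{\max}=\max_kb_k$. Then
\[
\Prob_Q\{D_t=1\mid\mathcal O\}\ge1-LK\exp(-2W\Delta_*^2/b_{\max}^2).
\]
\end{corollary}

\subsection{False alarms under a known source}
\label{sec:null}

This subsection is not needed for Theorem~\ref{thm:power}. It shows that the argument is unaffected by unequal weights.

\begin{lemma}[Unequal ranges]
\label{lem:weighted}
Let $Y_1,\dots,Y_n$ be independent, where $Y_i$ takes finitely many values in $[0,c_i]$ and $c_i>0$. Put $T=\sum_iY_i$ and $c=\sum_ic_i^2$. For every $u<\E T$,
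\[
\Prob\{T\le u\}\le\exp\{-2(\E T-u)^2/c\}.
\]
\end{lemma}

For $1\le h\le B$, let $a_h$ count the windows of $D_t$ that include $X_{t-B+h}$. Write $A_{W,L}=\sum_ha_h^2$ and $\mu_{0,j}=\E_{P_j}[Z_j(X)\mid\mathcal O]$.

\begin{theorem}[False alarms; Theorem~4.3 of \citealp{qian2026}]
\label{thm:null}
Let Assumption~\ref{ass:main} hold. Fix $t\ge B$ such that $X_{t-B+1},\dots,X_t$ belong to one segment with source $P_j$. If $\tau>\mu_{0,j}$, then
\[
\Prob_{P_j}\{D_t=1\mid\mathcal O\}\le\exp\left\{-\frac{2(LW)^2(\tau-\mu_{0,j})^2}{b_j^2A_{W,L}}\right\}.
\]
\end{theorem}

Appendices~\ref{app:weighted} and \ref{app:null} contain the proofs. The only change is that each summand has its own law, and all of these laws are reweighted at once.

\section{Comparison of Proofs}
\label{sec:comparison}

This section specifies the sense in which the proof is simpler. We compare complete arguments, in which the one-window bound is proved and not quoted. The union bound is common to all of them. Table~\ref{tab:compare} lists the remaining steps for the routes known to us that reach the constant $2$.

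\begin{table}[ht]
\centering
\caption{Steps needed for the one-window bound.}
\label{tab:compare}
\footnotesize
\begin{tabular}{p{0.27\textwidth}p{0.65\textwidth}}
\toprule
Route & Steps\\
\midrule
Chord bound \citep{hoeffding1963} & Exponential Markov inequality with a parameter $\lambda$; reduction to a two-point law by convexity; second-derivative estimate; Taylor's theorem; optimal $\lambda$.\\[3pt]
Tilted variance \citep{boucheron2013} & Exponential Markov inequality with a parameter $\lambda$; identification of the second derivative of the log-moment generating function as a variance; variance bound for every tilt; Taylor's theorem; optimal $\lambda$.\\[3pt]
Likelihood ratio \citep{chen2013,mulzer2018} & Change of measure; convexity, to cover non-binary values; a quadratic lower bound on the binary relative entropy.\\[3pt]
Conditioning \citep{csiszar1984} & Entropy formula for the tail probability; superadditivity of relative entropy; Pinsker's inequality.\\
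\midrule
This paper & Existence of a maximizer; one first derivative; variance bound for one law.\\
\bottomrule
\end{tabular}
\end{table}

We draw three conclusions from Table~\ref{tab:compare}. First, each earlier route bounds the probability by another quantity and then proves a second inequality about that quantity, namely Hoeffding's lemma or a form of Pinsker's inequality. Our proof has no second stage. Second, the closest competitor in length is the tilted-variance proof. We keep its variance bound and drop its other four steps. In their place, we use the product rule and the fact that a continuous function on a simplex has a maximum. Third, the origin of the constant becomes visible. With $\kappa$ in place of $2$ in the exponent, the two rates to be compared are $W\delta$ and $2\kappa W\delta\sigma^2$, and they agree at $\sigma^2=1/4$ exactly when $\kappa=2$.

\section{Conclusion}

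We have given a self-contained proof of the detection guarantee for Persist-3 with unchanged hypotheses and constants. A worst counterexample would exist by compactness, and one derivative shows that it could be made worse. The same reasoning yields the false-alarm guarantee. It would be interesting to apply the argument to all $L$ overlapping windows jointly, in order to reduce the factor $L$ in \eqref{eq:power}.

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Chen(2013)]{chen2013}
X.~Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123, 2013.

\bibitem[Csisz\'ar(1984)]{csiszar1984}
I.~Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Annals of Probability}, 12:768--793, 1984.

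\bibitem[Grimmett(1999)]{grimmett1999}
G.~Grimmett. \emph{Percolation}. Second edition, Springer, 1999.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hoeffding and Shrikhande(1955)]{hoeffding1955}
W.~Hoeffding and S.~S. Shrikhande. Bounds for the distribution function of a sum of independent, identically distributed random variables. \emph{Annals of Mathematical Statistics}, 26:439--449, 1955.

\bibitem[Kuszmaul(2025)]{kuszmaul2025}
W.~Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.

\bibitem[Meester(2008)]{meester2008}
L.~E. Meester. Extremal distributions for tail probabilities of sums of iid random variables on $[0,1]$. arXiv:0808.1669, 2008.

\bibitem[Mulzer(2018)]{mulzer2018}
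W.~Mulzer. Five proofs of Chernoff's bound with applications. \emph{Bulletin of the EATCS}, 124, 2018. arXiv:1801.03365.

\bibitem[Qian et~al.(2026)]{qian2026}
X.~Qian, Y.~Cui, Y.~Lin, J.~Wu, and Y.~Xing. Detecting unseen jailbreak sources: A multi-source conformal detection perspective. arXiv:2610.09167, 2026.

\bibitem[Steinke and Ullman(2017)]{steinke2017}
T.~Steinke and J.~Ullman. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.

\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Proofs}
\label{app:proofs}

Sections~\ref{app:window} and \ref{app:power} form the complete proof of the main theorem. We write $x_+=\max\{x,0\}$.

\subsection{Proof of Lemma~\ref{lem:window}}
\label{app:window}
\begin{proof}
Let $V\subset[0,1]$ be the finite set of values. For a probability vector $q$ on $V$ with mean $m(q)$, define
\[
F(q)=\sum_{y\in V^W:\ \bar y<u}\ \prod_{r=1}^Wq(y_r),\qquad
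\Phi(q)=F(q)\exp\{2W(m(q)-u)_+^2\}.
\]
Since $F(q)$ is the probability of $\{\bar Y<u\}$ under $q$, it suffices to show that $\Phi\le1$.

Let $q$ maximize the continuous function $\Phi$ on the simplex, and suppose that $\Phi(q)>1$. Let $m$ and $\sigma^2$ be the mean and variance of $q$. Then $F(q)>0$, and $\delta=m-u>0$ because $F\le1$. For $|\varepsilon|\le1$,
\[
q_\varepsilon(v)=q(v)\{1+\varepsilon(m-v)\}
\]
is a probability vector with mean $m-\varepsilon\sigma^2$. By the product rule,
\[
\frac{d}{d\varepsilon}F(q_\varepsilon)\Big|_{\varepsilon=0}
=\sum_{y:\ \bar y<u}W(m-\bar y)\prod_{r=1}^Wq(y_r)>W\delta\,F(q),
\]
since $m-\bar y>\delta$ in every term. Moreover, $\sigma^2\le\sum_vq(v)(v-\tfrac12)^2\le\tfrac14$. Therefore
\[
\frac{d}{d\varepsilon}\log\Phi(q_\varepsilon)\Big|_{\varepsilon=0}>W\delta-4W\delta\sigma^2\ge0,
\]
which contradicts the maximality of $q=q_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}
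\label{app:power}
\begin{proof}
Condition on $\mathcal O$. For $t-L<s\le t$, the window ending at $s$ starts no earlier than $t-B+1\ge\nu$, so it consists of $W$ i.i.d.\ draws from $Q$. Apply Lemma~\ref{lem:window} to the variables $Z_k(X_r)/b_k$ in this window, with $u=\tau/b_k$. Their mean exceeds $u$ by $\Delta_k(Q)/b_k$. Since $D_t=0$ forces some $C_{k,s}<\tau$,
\[
\Prob_Q\{D_t=0\mid\mathcal O\}
\le\sum_{k=1}^K\sum_{s=t-L+1}^t\Prob_Q\{C_{k,s}<\tau\mid\mathcal O\}
\le L\sum_{k=1}^K\exp\left(-\frac{2W\Delta_k^2(Q)}{b_k^2}\right).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nearest}}
\begin{proof}
Use $\Delta_k(Q)/b_k\ge\Delta_*/b_{\max}>0$ in each term of \eqref{eq:power}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weighted}}
\label{app:weighted}
\begin{proof}
We first bound $\Prob\{T<u\}$. Let $q=(q_1,\dots,q_n)$ range over tuples of probability vectors on the value sets of the $Y_i$. Let $F(q)$ be the probability of $\{T<u\}$ and $m(q)$ the mean of $T$ under the product law. Choose $q$ to maximize the continuous function
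\[
\Phi(q)=F(q)\exp\{2(m(q)-u)_+^2/c\},
\]
and suppose that $\Phi(q)>1$. Then $F(q)>0$ and $\delta=m(q)-u>0$. Let $m_i$ and $\sigma_i^2$ be the mean and variance of $q_i$, so that $\sigma_i^2\le\sum_vq_i(v)(v-c_i/2)^2\le c_i^2/4$.

For small $|\varepsilon|$, replace each $q_i(v)$ by $q_i(v)\{1+\varepsilon(m_i-v)\}$. The mean of $T$ becomes $m(q)-\varepsilon\sum_i\sigma_i^2$. At $\varepsilon=0$, the probability of an outcome $y$ has derivative $\{m(q)-\sum_iy_i\}\prod_iq_i(y_i)$, and the first factor exceeds $\delta$ on $\{T<u\}$. Thus the derivative of $\log\Phi$ at $\varepsilon=0$ is greater than
\[
\delta-\frac{4\delta}{c}\sum_i\sigma_i^2\ge0,
\]
a contradiction. Hence $\Phi\le1$, which gives the bound for $\Prob\{T<u\}$ at every $u<\E T$. Finally, use $\Prob\{T\le u\}\le\Prob\{T<u'\}$ for $u<u'<\E T$, and let $u'\downarrow u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}}
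\label{app:null}
\begin{proof}
Condition on $\mathcal O$. If $D_t=1$, then $C_{j,s}\ge\tau$ for $t-L<s\le t$. Adding these $L$ inequalities gives $\sum_ha_hZ_j(X_{t-B+h})\ge LW\tau$, where $\sum_ha_h=LW$. Put
\[
Y_h=a_h\{b_j-Z_j(X_{t-B+h})\}\in[0,a_hb_j],\qquad T=\sum_{h=1}^BY_h,\qquad u=LW(b_j-\tau).
\]
The $Y_h$ are independent and take finitely many values, and $D_t=1$ implies $T\le u$. Lemma~\ref{lem:weighted} applies with $\E[T\mid\mathcal O]-u=LW(\tau-\mu_{0,j})>0$ and $c=b_j^2A_{W,L}$, and gives the stated bound.
\end{proof}

\end{document}
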